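# A Short Proof of the Estimation Error Bound for Learning from $M$-Tuple Dominant Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Learning from $M$-tuple dominant positive and unlabeled data (MDPU)* trains a binary classifier from unlabeled points and from tuples in which positives are at least as numerous as negatives. Qin, Li, Hua and Yang constructed an unbiased risk estimator for this problem and bounded the estimation error of its minimizer in terms of the total number of instances. However, their proof applies a deviation bound for independent samples to instances that are dependent within each tuple. This paper proves their bound by a single induction over the instances. The proof uses only convexity, Hoeffding's lemma and the contraction inequality. It applies to the dependent tuples for every $M$, and it gives a slightly smaller confidence term.

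## I. Introduction

Labels for individual instances are often expensive, while coarse information about groups of instances is cheap. *Weakly supervised learning* [1] studies how to train classifiers from such information. *Positive-unlabeled learning* [2] works without labeled negatives; *similarity-unlabeled learning* [3] uses pairs known to share a class; *unlabeled-unlabeled (UU) learning* [4] uses two unlabeled samples with different class priors; and *learning from label proportions* [5] uses bags whose class proportions are given.

Exact proportions may also be unavailable. In the *MDPU* setting of Qin et al. [6], the learner knows only that at least half of each $M$-tuple is positive. Their main guarantee [6, Theorem 2] concerns the minimizer of an unbiased risk estimator [6, Theorem 1]. With $n_{MDP}$ tuples and $n_U$ unlabeled points, it gives an explicit estimation error bound with terms in $1/\sqrt{Mn_{MDP}}$ and $1/\sqrt{n_U}$.

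The proof in [6] takes the standard route to bounds such as those of [3], [4]. It splits the error into four two-sided suprema and applies to each a uniform deviation bound, which in turn rests on McDiarmid's inequality and symmetrization. That bound requires the $Mn_{MDP}$ instances to be independent, and the dominance constraint makes them dependent. Later work on tuples also treats the pooled instances as independent [7], or uses independence as an approximation [8]. Scott and Zhang [5] allow arbitrary dependence within a bag, but their bound then gains nothing from the bag size. We know of no earlier proof of the bound of [6] that accounts for the dependence.

We instead reveal the instances one at a time and control one exponential moment. Revealing a negative label lowers the expected number of later negatives by some $\theta\in[0,1]$. Each martingale increment is therefore a convex combination of two centered single observations, and a one-observation inequality suffices.

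The ingredients have precedents. Iterating Hoeffding's lemma along a martingale is the method of bounded differences [9]. A potential that replaces the future by independent signed draws comes from the random playout technique of Rakhlin, Shamir and Sridharan [10]. Controlling the effect of one revealed bit on the remaining bits is the basis of concentration under negative dependence [11], [12]. Centering at the best classifier is a standard device. The step particular to this paper is the convex decomposition (8), which lets these ideas combine without enlarging any constant of [6].

This paper makes two contributions:

- It proves the estimation error bound of [6] by one induction that treats both samples together. No uniform deviation theorem, McDiarmid inequality or union bound is invoked.
- The same induction covers the dependence within tuples, which justifies the factor $M$ in the sample size.

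**Section II** fixes notation and states the two inequalities that we cite. **Section III** describes the data, the risk estimator and the bound. **Section IV** concludes, and the appendix contains all proofs. The separate result of [6] on corrected risks (its Theorem 3) is not considered here.

## II. Preliminaries

This section recalls the classification problem and two standard tools.

### A. Ordinary binary classification

Let $(x,y)\in\mathcal X\times\{-1,+1\}$ have class priors $\pi_+,\pi_-\in(0,1)$ and class-conditional densities $p_+,p_-$. Write $\mathbb E_\pm$ for expectation under $p_\pm$. For a loss $\ell\ge0$, the risk of $g:\mathcal X\to\mathbb R$ is

$$
R(g)=\pi_+\mathbb E_+[\ell(g(x),+1)]+\pi_-\mathbb E_-[\ell(g(x),-1)].\tag{1}
$$

### B. Two standard inequalities

Throughout, the letter $\sigma$ denotes independent uniform signs.

**Hoeffding's lemma** [13]. If $\xi$ takes values in an interval of length $2c$, then $\mathbb E e^{\lambda\xi}\le\exp(\lambda\mathbb E\xi+\lambda^2c^2/2)$ for all $\lambda>0$.

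**Contraction inequality** [14, Lemma 5.7]. Fix $x_1,\dots,x_k$ and a class $\mathcal G$ of real functions. If $\phi$ is $L$-Lipschitz on an interval containing all the values $g(x_j)$, then

$$
\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^k\sigma_j\phi(g(x_j))\le L\,\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^k\sigma_jg(x_j).
$$

## III. Learning from $M$-Tuple Dominant Positive and Unlabeled Data

This section describes the model of [6] and then states the two theorems.

### A. Data Generation Process

**Dominant positive tuples.** Let $M\ge1$ and $m=\lfloor M/2\rfloor$. Draw $M$ independent labels with priors $\pi_\pm$, and condition on at most $m$ of them being negative. Given the labels, draw the instances independently from their class-conditional densities. The resulting tuple has the density called $p_{MDP}$ in [6]. The learner sees $n_{MDP}$ independent tuples without their labels, so there are $N=Mn_{MDP}$ tuple instances in all.

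**Pointwise unlabeled data.** Independently of the tuples, the learner sees $n_U$ independent points from $p_U=\pi_+p_++\pi_-p_-$.

**Lemma 1.** *Each instance of a tuple has density $q=ap_++bp_-$, where*

$$
a=\frac{\sum_{k=0}^{m}\binom{M-1}{k}\pi_+^{M-k}\pi_-^k}{\sum_{k=0}^{m}\binom{M}{k}\pi_+^{M-k}\pi_-^k},\qquad b=1-a.
$$

*Moreover, $\gamma:=a\pi_--b\pi_+$ is positive.*

The instances share this marginal but are in general dependent. For $M=2$, for example,

$$
p_{MDP}(x^1,x^2)-q(x^1)q(x^2)=-b^2\,(p_+-p_-)(x^1)\,(p_+-p_-)(x^2).
$$

The next lemma is all that we need to know about the dependence.

**Lemma 2.** *Let $r\ge1$ and $s\ge0$ be integers. Let $I_1,\dots,I_r$ be independent $\mathrm{Bernoulli}(\pi_-)$ variables conditioned on having sum at most $s$. There are constants $\kappa$ and $\theta\in[0,1]$ such that*

$$
\mathbb E[I_2+\dots+I_r\mid I_1]=\kappa-\theta I_1 .
$$

### B. Unbiased Risk Estimator

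Following [6], define

$$
\mathcal L_{MDP}(z)=\frac{\ell(z,+1)-\ell(z,-1)}{\gamma},\qquad
\mathcal L_U(z)=\frac{a\pi_-\ell(z,-1)-b\pi_+\ell(z,+1)}{\gamma}.
$$

**Theorem 1** ([6, Theorem 1]). *Whenever the losses $\ell(g(\cdot),\pm1)$ are integrable under $p_U$,*

$$
R(g)=\pi_+\pi_-\,\mathbb E_{p_{MDP}}\Big[\frac1M\sum_{j=1}^M\mathcal L_{MDP}(g(x^j))\Big]+\mathbb E_{p_U}[\mathcal L_U(g(x))].\tag{2}
$$

This is the UU identity of [4] for the priors $a$ and $\pi_+$. Its proof is included for completeness.

List the tuple instances as $x_1,\dots,x_N$, one tuple after another. List the unlabeled points as $x_{N+1},\dots,x_n$, where $n=N+n_U$. By Theorem 1, an unbiased estimator of $R(g)$ is

$$
\hat R(g)=\frac{\pi_+\pi_-}{N}\sum_{i\le N}\mathcal L_{MDP}(g(x_i))+\frac1{n_U}\sum_{i>N}\mathcal L_U(g(x_i)).\tag{3}
$$

### C. Estimation Error Bound

**Definition 1** (Rademacher complexity [14]). For independent $z_1,\dots,z_k$ with density $\mu$, let

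$$
\mathfrak R(\mathcal G;k,\mu)=\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{j=1}^k\sigma_jg(z_j).
$$

We make the assumptions of [6]:

- Every $g\in\mathcal G$ satisfies $\|g\|_\infty\le C_g$.
- On $[-C_g,C_g]$, the functions $\ell(\cdot,\pm1)$ are $\rho$-Lipschitz and take values in $[0,C_\ell]$.
- $\mathfrak R(\mathcal G;k,\mu)\le C_{\mathcal G}/\sqrt k$ for all $k$. The appendix of [6] assumes this for every density $\mu$. We need it only for $\mu=p_\pm$.

Measurability is left implicit in [6]. We adopt the usual convention that $\mathcal G$ has a countable subclass whose pointwise sequential limits include all of $\mathcal G$.

Let $g^*$ and $\hat g$ minimize $R$ and $\hat R$ over $\mathcal G$, and put

$$
\alpha=\frac{2\pi_+\pi_-}{\gamma},\qquad \beta=\frac{a\pi_-+b\pi_+}{\gamma}.
$$

**Theorem 2.** *Let $0<\delta<1$. With probability at least $1-\delta$,*

$$
R(\hat g)-R(g^*)\le4\rho C_{\mathcal G}\Big(\frac{\alpha}{\sqrt N}+\frac{\beta}{\sqrt{n_U}}\Big)+C_\ell\sqrt{2\Big(\frac{\alpha^2}{N}+\frac{\beta^2}{n_U}\Big)\log\frac1\delta}.\tag{4}
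$$

After collecting terms, the bound in [6, Theorem 2] is exactly

$$
\Big(4\rho C_{\mathcal G}+C_\ell\sqrt{2\log\frac4\delta}\Big)\Big(\frac{\alpha}{\sqrt{Mn_{MDP}}}+\frac{\beta}{\sqrt{n_U}}\Big).\tag{5}
$$

Since $\sqrt{u^2+v^2}\le u+v$ for $u,v\ge0$, the right side of (4) is at most (5). Theorem 2 therefore contains the result of [6] with all its constants.

If the $N$ instances are instead assumed to be independent draws from $q$, as in the proof in [6], our proof applies with every $\theta_i=0$, and Lemma 2 can be omitted.

## IV. Conclusion

The estimation error bound for *MDPU* learning follows by iterating one inequality about a single observation. The dominance constraint enters in two places. It lowers the proportion of negatives, which makes the risk estimable. It also gives $0\le\theta\le1$, which lets every instance of a tuple count toward the sample size.

## Appendix

### A. Proof of Lemma 1

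Among label vectors with $k$ negatives, $\binom{M-1}{k}$ are positive at a given position. That position is therefore positive with probability $a$, and its instance has density $q$. For $B\sim\mathrm{Bin}(M,\pi_-)$ we have $Mb=\mathbb E[B\mid B\le m]<\mathbb EB=M\pi_-$, because $m<M$. Hence $\gamma=\pi_--b>0$. ∎

### B. Proof of Lemma 2

If $s=0$, take $\kappa=\theta=0$. Otherwise $\operatorname{Var}I_1>0$. With $B\sim\mathrm{Bin}(r-1,\pi_-)$, the identity holds for

$$
\kappa=\mathbb E[B\mid B\le s],\qquad\theta=\kappa-\mathbb E[B\mid B\le s-1]\ge0 .
$$

Put $T=I_1+\dots+I_r$. By the identity and exchangeability,

$$
(1-\theta)\operatorname{Var}I_1=\operatorname{Cov}(T,I_1)=\tfrac1r\operatorname{Var}T\ge0,
$$

so $\theta\le1$. ∎

### C. Proof of Theorem 1

The definitions give $\gamma p_+=\pi_-q-bp_U$ and $\gamma p_-=ap_U-\pi_+q$. Substituting in (1) yields

$$
R(g)=\pi_+\pi_-\mathbb E_q[\mathcal L_{MDP}(g(x))]+\mathbb E_{p_U}[\mathcal L_U(g(x))].
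$$

This is (2), since each $x^j$ has density $q$. ∎

### D. Proof of Theorem 2

We begin with the inequality for one observation.

**Lemma 3.** *Let $f:\mathcal X\to\mathbb R^k$ be measurable with $\|f(x)\|_\infty\le c$. Put*

$$
W=2\sigma^+f(x^+)+2\sigma^-f(x^-),
$$

*where the points $x^\pm\sim p_\pm$ and the signs $\sigma^\pm$ are all independent. Let $\Psi:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_\infty$. If $x$ has density $tp_++(1-t)p_-$ for some $t\in[0,1]$, then for all $\lambda>0$,*

$$
\mathbb E\exp\big(\lambda\Psi(f(x)-\mathbb Ef(x))\big)\le\exp\big(\lambda\,\mathbb E\Psi(W)+\lambda^2c^2/2\big).
$$

*Proof.* The variable $\xi=\Psi(f(x)-\mathbb Ef(x))$ lies in an interval of length $2c$. By Hoeffding's lemma it suffices to show that $\mathbb E\xi\le\mathbb E\Psi(W)$. With $x'$ an independent copy of $x$,

$$
\mathbb E\xi\le\mathbb E\Psi(f(x)-f(x'))\le\mathbb E\Psi(2\sigma f(x))\le\max_\pm\mathbb E\Psi(2\sigma^\pm f(x^\pm))\le\mathbb E\Psi(W).
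$$

The first and last steps are Jensen's inequality, since each adds an independent centered vector. The second holds because $f(x)-f(x')$ is the midpoint of $2f(x)$ and $-2f(x')$. The third holds because the law of $x$ is a mixture of $p_+$ and $p_-$. ∎

**Step 1: reduction to one supremum.** Since $\hat R(\hat g)\le\hat R(g^*)$,

$$
R(\hat g)-R(g^*)\le Z:=\sup_{g\in\mathcal G}\big\{\hat R(g^*)-\hat R(g)-R(g^*)+R(g)\big\}.\tag{6}
$$

We show that $Z$ exceeds the right side of (4) with probability at most $\delta$. We may assume that $\mathcal G$ is finite and contains $g^*$. Indeed, by the measurability convention, $Z$ is the increasing limit of the maxima over a sequence of such subclasses.

Write (3) as $\hat R(g)=\sum_{i=1}^n\phi_i(g(x_i))$. Each $\phi_i$ is a linear combination of $\ell(\cdot,+1)$ and $\ell(\cdot,-1)$. The absolute values of its two coefficients sum to $w_i$, where $w_i=\alpha/N$ for $i\le N$ and $w_i=\beta/n_U$ for $i>N$. Define vectors in $\mathbb R^{\mathcal G}$ by

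$$
f_i(x)=\big(\phi_i(g^*(x))-\phi_i(g(x))\big)_{g\in\mathcal G},\qquad S=\sum_{i=1}^nf_i(x_i).\tag{7}
$$

Then $\phi_i$ is $w_i\rho$-Lipschitz and $\|f_i(x)\|_\infty\le w_iC_\ell$. By Theorem 1, $Z=\max_g(S-\mathbb ES)_g$.

**Step 2: the increments.** Let $y_i$ be the hidden label of $x_i$, and let $\mathcal F_i$ be generated by $(x_j,y_j)_{j\le i}$. Put $V_i=\mathbb E[S\mid\mathcal F_i]-\mathbb ES$, so that $V_0=0$ and $V_n=S-\mathbb ES$.

Fix $i\le N$ and write $u_\pm=\mathbb E_\pm f_i$. All instances in the tuple of $x_i$ use the same function $f_i$, and all data outside this tuple are independent of it. Given $\mathcal F_{i-1}$, the indicators that its unrevealed labels are negative are distributed as in Lemma 2. Here $s$ is $m$ minus the number of negatives already revealed in the tuple. Once $y_i$ is also given, $x_i$ is independent of the later data.

Thus a negative $y_i$, compared with a positive one, lowers the expected number of later negatives by an $\mathcal F_{i-1}$-measurable amount $\theta_i\in[0,1]$. It changes the conditional mean of the later terms of $S$ by $-\theta_i(u_--u_+)$. Consequently $V_i$ equals $f_i(x_i)-\theta_iu_{y_i}$ plus an $\mathcal F_{i-1}$-measurable vector. Subtracting the conditional mean given $\mathcal F_{i-1}$, we obtain

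$$
V_i-V_{i-1}=(1-\theta_i)\big(f_i(x_i)-\mathbb E[f_i(x_i)\mid\mathcal F_{i-1}]\big)+\theta_i\big(f_i(x_i)-u_{y_i}\big).\tag{8}
$$

For $i>N$, independence gives (8) with $\theta_i=0$.

**Step 3: the induction.** Let $W_1,\dots,W_n$ be independent, with $W_i$ built from $f_i$ as in Lemma 3. For $v\in\mathbb R^{\mathcal G}$ define

$$
\Psi_i(v)=\mathbb E\max_g\,(v+W_{i+1}+\dots+W_n)_g .
$$

Each $\Psi_i$ is convex and $1$-Lipschitz. Also $\mathbb E\Psi_i(v+W_i)=\Psi_{i-1}(v)$ and $\Psi_n(V_n)=Z$.

Condition on $\mathcal F_{i-1}$ and take $\Psi=\Psi_i(V_{i-1}+\cdot)$. Lemma 3 applies to the first centered vector in (8), because the conditional law of $x_i$ is a mixture of $p_+$ and $p_-$. It applies to the second after conditioning also on $y_i$, and it gives the same bound. Since $e^{\lambda\Psi}$ is convex, that bound holds for their convex combination:

$$
\mathbb E\big[e^{\lambda\Psi_i(V_i)}\mid\mathcal F_{i-1}\big]\le\exp\big(\lambda\Psi_{i-1}(V_{i-1})+\lambda^2w_i^2C_\ell^2/2\big).
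$$

Iterating gives $\mathbb Ee^{\lambda Z}\le\exp(\lambda\Psi_0(0)+\lambda^2\tau^2/2)$, where

$$
\tau^2=C_\ell^2\sum_{i=1}^nw_i^2=C_\ell^2\Big(\frac{\alpha^2}{N}+\frac{\beta^2}{n_U}\Big).
$$

By Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)}/\tau$, with probability at least $1-\delta$,

$$
Z\le\Psi_0(0)+\tau\sqrt{2\log(1/\delta)}.\tag{9}
$$

It remains to bound $\Psi_0(0)=\mathbb E\max_g(\sum_iW_i)_g$. Split the sum by sample ($i\le N$ or $i>N$) and by class ($+$ or $-$), and maximize each part separately. Each part is twice a Rademacher sum over independent points from $p_+$ or from $p_-$. The terms involving $g^*$ do not depend on $g$ and have mean zero. By symmetry of the signs and contraction, a part with $k$ points of weight $w$ contributes at most

$$
2w\rho k\,\mathfrak R(\mathcal G;k,p_\pm)\le2w\rho C_{\mathcal G}\sqrt k .
$$

Hence $\Psi_0(0)\le4\rho C_{\mathcal G}\big(\alpha/\sqrt N+\beta/\sqrt{n_U}\big)$. Together with (6) and (9), this proves (4). ∎
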